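# PERFECTLY TRUTHFUL SEQUENTIAL CALIBRATION IS POSSIBLE EXACTLY WHEN THE ODDS DOUBLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

No sequential calibration measure is perfectly truthful, complete, and sound against constant misreports when every real probability is allowed. Actual forecasts are issued on finite scales, such as multiples of 10%. We determine which finite scales escape the impossibility. A scale containing 0 and 1 supports all three requirements if and only if the odds at least double from each point to the next. Multiples of $1/m$ therefore work exactly when $m\le6$. Below the threshold, four probabilities already force impossibility. At or above it, we give an explicit measure whose stakes rise after false alarms. Under every outcome distribution, on or off the scale, this measure is minimized by rounding each true conditional probability up or down. We also determine the smallest worst-case error that a sound, truthful measure can charge an honest forecaster. It is $\Theta(T)$ below the threshold, $\Theta(\sqrt T)$ at the threshold, and exponentially small above it, with an exact exponent. The existence criterion extends to every finite set of probabilities.

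## 1 INTRODUCTION

Haghtalab et al. (2024) proposed three tests for a calibration measure on $T$ binary outcomes. Perfect truthfulness asks that reporting the true conditional probabilities minimize expected error. Completeness asks that a correctly reported coin receive error $o(T)$. Soundness asks that an incorrectly reported coin receive error $\Omega(T)$. Dewasurendra (2026) and Gokul et al. (2026) independently proved that no measure passes all three.

Both theorems allow every probability in $[0,1]$. Dewasurendra's proof uses this freedom twice. It refines a partition of the reports to show that one side of a proper loss determines the other. It then selects a report outside a countable exceptional set. Neither step is available to a weather service that speaks in multiples of 10%.

We ask how many probabilities the impossibility needs, and how close together they must be. Fix a finite scale $G\ni0,1$, and impose the three requirements only on probabilities in $G$. The evaluator still sees just the realized outcomes and forecasts.

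**Theorem 1 (Informal).** *A perfectly truthful, complete, and sound measure exists on $G$ if and only if the odds $o(p)=p/(1-p)$ at least double between adjacent points of $G$. In particular, one exists for sixths, and none exists for sevenths or any finer uniform scale.*

The constant 2 comes from a budget. Let $\alpha<\beta$ be adjacent, and suppose that reporting $\beta$ in place of $\alpha$ saves one unit when the outcome is 1. Truthfulness requires an extra cost between $o(\alpha)$ and $o(\beta)$ when the outcome is 0. The evaluator must collect $o(\alpha)$ unconditionally, since the forecaster may never err again. It can use the remaining $o(\beta)-o(\alpha)$ to raise the stakes of later rounds. A persistent misreport keeps the stakes alive when the amount reinvested covers the amount collected, that is, when

$$o(\beta)-o(\alpha)\ge o(\alpha).$$

Our construction follows this budget literally. Our lower bounds show that every truthful measure is subject to it.

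**Contributions.** We prove:

- An impossibility theorem that uses only four probabilities, with an optimal constant. Three probabilities never suffice.
- A matching construction that remains truthful up to rounding under arbitrary outcome distributions. The two results also decide exactly which independent random misreports can be detected.
- The optimal truthful risk in each of three regimes.
- The existence criterion for every finite scale, including scales that exclude certainty.

## 2 RELATED WORK

**Truthful calibration.** Haghtalab et al. (2024) achieved truthfulness up to a constant factor. Qiao & Zhao (2025) proved an impossibility for decision-theoretic measures, and Hartline et al. (2026) achieved perfect truthfulness in the batch setting. Gokul et al. (2026) reduced the sequential factor to $1+\exp(-\Omega(T^{1-\varepsilon}))$. Our measures are sequential and exactly truthful on their scales.

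**The continuum impossibility.** Dewasurendra (2026) derived a tree-additive entropy and deduced that some constant misreport of a fair coin costs at most twice the truthful error. Gokul et al. (2026, Appendix A) bounded this factor, for constant misreports in general, by the odds ratio between report and truth. Theorem 4 contains both conclusions. Lemma 3 starts from the two-sided inequality behind Dewasurendra's shared-side lemma, and our round-by-round replacement of reports follows the hybrid method of Gokul et al.

Gokul et al. also study a stronger soundness axiom, which covers reports correlated with the current outcome. Their Theorem 4.1 rules it out using only one interior probability and the probability 1. Our positive results concern the original axioms of Haghtalab et al. and cannot extend to that one.

| Scale | Smallest odds ratio | Optimal truthful risk |
|---|---|---|
| thirds | $4$ | $\approx e^{-0.145T}$ |
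| quarters | $3$ | $\approx e^{-0.050T}$ |
| fifths | $9/4$ | $\approx e^{-0.006T}$ |
| sixths | $2$ | $\Theta(\sqrt T)$ |
| sevenths and finer | $\le16/9$ | $\Theta(T)$ |
| $[0,1]$ (earlier work) | $\to1$ | $\Theta(T)$ |

Table 1: Worst-case error of an honest forecaster under the best sound, perfectly truthful measure. Exponents are rounded.

**Incentives and betting.** Incentive constraints need not determine payments on a discrete type space (Heydenreich et al., 2009). We exploit that slack through continuation values, a standard device in dynamic contracts (Spear & Srivastava, 1987). Our one-round charges are the elementary losses of Schervish (1989). The optimal stake update is a bet in the sense of Kelly (1956).

## 3 SETUP

A *scale* is a finite set $G\subset[0,1]$. Until Section 8, it contains 0, 1, and at least one interior point. A *gap* is a pair of adjacent points. Let $\rho(p,p')$ be the larger of $o(p),o(p')$ divided by the smaller. For distinct points, it is infinite if either is 0 or 1. Let $\rho(G)$ be its minimum over gaps. Exchanging the outcome labels sends $p$ to $1-p$ and preserves odds ratios. We call this *mirroring*.

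A $G$-tree $A$ assigns a report in $G$ to every history in $\{0,1\}^{<T}$. Write $A(x)$ for its reports along $x$, and $P_A$ for the distribution with these conditional probabilities. A *measure* is a family $M_T:\{0,1\}^T\times G^T\to[0,T]$. Define

$$\mathrm{err}(P,A)=\mathbb E_{X\sim P}M_T(X,A(X)),\qquad H_T=\max_A\mathrm{err}(P_A,A).$$

We call $H_T$ the *truthful risk*. Let $e_T(\alpha,\beta)$ be the expected error of the constant report $\beta$ on i.i.d. $\mathrm{Ber}(\alpha)$ outcomes. For a distribution $\pi$ on $G$, define $e_T(\alpha,\pi)$ in the same way, with reports drawn i.i.d. from $\pi$ independently of the outcomes.

**Definition 2 (The axioms on a scale).** A measure is *perfectly truthful* if $\mathrm{err}(P_A,A)\le\mathrm{err}(P_A,B)$ for all $T$ and all $G$-trees $A,B$. It is *complete* if $M_T(x,x)=0$ for all $x$ and $e_T(\alpha,\alpha)=o(T)$ for all $\alpha\in G$. It is *sound* if $\min_xM_T(x,\mathbf 1-x)=\Omega(T)$ and $e_T(\alpha,\beta)=\Omega(T)$ for all distinct $\alpha,\beta\in G$.

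The two conditions on $e_T$ are called product completeness and product soundness.

Our main construction has a stronger incentive property. A measure *rounds faithfully* if, for every distribution $P$ on $\{0,1\}^T$, some minimizer of $\mathrm{err}(P,\cdot)$ rounds every true conditional probability $q$ to $\max(G\cap[0,q])$ or $\min(G\cap[q,1])$. This implies perfect truthfulness and places no assumption on the outcomes.

## 4 THE SLACK IN A GAP

A *state* $s$ lists the report-outcome pairs of the first $t$ rounds. It is *consistent* if it contains neither $(0,1)$ nor $(1,0)$. Write $s(p,x)$ for its extension by one pair. For a $G$-tree $R$ of depth $T-t$, let $K(s,R)$ be the expected final error when $R$ supplies both the law and the reports of the remaining rounds.

Suppose $M$ is perfectly truthful and $s$ is consistent, with $t<T$. For all $p,q\in G$ and continuation trees $R_0,R_1$,

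$$\mathbb E_{X\sim\mathrm{Ber}(q)}K(s(q,X),R_X)\le\mathbb E_{X\sim\mathrm{Ber}(q)}K(s(p,X),R_X).\tag{1}$$

Indeed, take a true tree that makes the reports of $s$ along its outcomes, then reports $q$, and then follows $R_0$ or $R_1$. It reaches $s$ with positive probability. Changing the single report $q$ to $p$ gives (1).

For $p<p'$ in $G$, define the cost and the benefit of the higher report:

$$d_0(R)=K(s(p',0),R)-K(s(p,0),R),\qquad d_1(R)=K(s(p,1),R)-K(s(p',1),R).$$

**Lemma 3 (Gap inequalities).** *Both $d_0$ and $d_1$ are nonnegative. If $0<p<p'<1$, then for all $R,R'$,*

$$o(p)\,d_1(R')\le d_0(R)\le o(p')\,d_1(R').\tag{2}$$

*In particular, $\sigma=\min_Rd_1(R)$ satisfies, for all $R$,*

$$o(p)\,\sigma\le d_0(R)\le o(p')\,\sigma,\qquad d_1(R)\ge\sigma.\tag{3}$$

*Proof.* Apply (1) at the true values $p$ and $p'$ to obtain

$$(1-p)d_0(R)\ge p\,d_1(R'),\qquad(1-p')d_0(R)\le p'd_1(R').$$

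Eliminating $d_1$ gives $(p'-p)d_0(R)\ge0$. The second inequality then gives $d_1(R')\ge0$. Division gives (2), and a minimizing $R'$ gives (3). □

On a continuum, the bounds in (2) can be squeezed together. On a finite scale, the cost of a report can depend on the future by a factor as large as $\rho(p,p')$.

## 5 NARROW GAPS DEFEAT SOUNDNESS

Fix an interior point $\alpha\in G$ and a report distribution $\pi$. Each gap has an endpoint nearer to $\alpha$ and one farther away. Let $\rho_{\rm in}$ and $\rho_{\rm out}$ be their odds ratios to $\alpha$. Let $f$ be the probability that a report lies at or beyond the farther endpoint. With $0\cdot\infty=0$, define

$$\lambda=f\,(\rho_{\rm out}-\rho_{\rm in}),\qquad\Lambda(\alpha,\pi)=\max_{\rm gaps}\lambda.$$

Let $\rho_*$ be the largest $\rho_{\rm in}$ among gaps with $f>0$, or 1 if there is no such gap.

**Theorem 4 (Comparison).** *If $M$ is perfectly truthful and $\Lambda=\Lambda(\alpha,\pi)<1$, then for every $T$,*

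$$e_T(\alpha,\pi)\le\frac{\rho_*}{1-\Lambda}\,e_T(\alpha,\alpha).$$

*Proof.* Since $\Lambda$ is finite, $\pi$ is supported on interior points. Every state it generates is therefore consistent.

Take i.i.d. $\mathrm{Ber}(\alpha)$ outcomes and draw the first $t$ reports from $\pi$. Let $V_t$ be the expected error when all later reports equal $\alpha$. Let $C_t$ be the expected error when each later report equals its outcome. Both are averages of $K$. The first uses the constant tree $\alpha$. The second uses a random $\{0,1\}$-valued tree that spells out the remaining outcomes and is independent of the past. We have

$$V_0=e_T(\alpha,\alpha),\qquad C_0\ge0,\qquad V_T=C_T=e_T(\alpha,\pi).$$

Passing from $t$ to $t+1$ moves one report to a draw from $\pi$. The move starts at $\alpha$ for $V$ and at $X_{t+1}$ for $C$. Condition on the first $t$ rounds and split each move into the gaps it crosses.

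Consider a gap above $\alpha$. For $V$, it is crossed upward with probability $f$. For $C$, it is crossed upward when the outcome is 0 and the draw lies above it. It is crossed downward when the outcome is 1 and the draw lies below it. Its two contributions are

$$\delta_V=f\,[(1-\alpha)d_0-\alpha d_1],\qquad\delta_C=\mathbb E[f(1-\alpha)d_0+(1-f)\alpha d_1],$$

each evaluated at its own continuation tree.

Set $\theta=1-(1-\Lambda)/\rho_*\in[0,1)$. We claim that $\delta_V\le\theta\delta_C$. If $f=0$, then $\delta_V=0\le\delta_C$. If $f>0$, both endpoints are interior, and (3) gives

$$\delta_V\le\alpha\sigma f(\rho_{\rm out}-1),\qquad\delta_C\ge\alpha\sigma(f\rho_{\rm in}+1-f).$$

The claim follows from

$$\frac{f(\rho_{\rm out}-1)}{f\rho_{\rm in}+1-f}=1-\frac{1-\lambda}{f\rho_{\rm in}+1-f}\le\theta.$$

Mirroring handles gaps below $\alpha$. Summing over gaps and rounds gives $V_T-V_0\le\theta(C_T-C_0)\le\theta V_T$, as required. □

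**Corollary 5 (Four-point obstruction).** *Let $\rho(\alpha,\beta)<2$. Every measure that is perfectly truthful on $\{0,\alpha,\beta,1\}$ satisfies*

$$e_T(\alpha,\beta)\le\frac{e_T(\alpha,\alpha)}{2-\rho(\alpha,\beta)}.$$

*Proof.* On this scale, the constant report $\beta$ has $\Lambda=\rho(\alpha,\beta)-1$ and $\rho_*=1$. □

For example, reporting 60% on a fair coin costs at most twice as much as reporting 50%. If a measure is truthful on all of $[0,1]$, we may apply Theorem 4 on ever finer scales between $\alpha$ and $\beta$. Then $\Lambda\to0$, and we recover the factor $\rho(\alpha,\beta)$ of Gokul et al. (2026).

## 6 WIDE GAPS ADMIT A TRUTHFUL MEASURE

The building block sees a report only through a label, low or high. Fix $0<u<v<\infty$, a rate $\eta\in(0,1]$, and an initial stake $w_0\in(0,1]$. Each round has a charge $c_t$ and a stake change $m_t$:

| Label, outcome | low, 0 | low, 1 | high, 0 | high, 1 |
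|---|---|---|---|---|
| $c$ | $0$ | $1$ | $u$ | $0$ |
| $m$ | $0$ | $-1$ | $v-u$ | $-1$ |

The *stake score* is

$$S=\sum_{t=1}^Tw_{t-1}c_t,\qquad w_t=\min\{1,\;w_{t-1}(1+\eta m_t)\}.\tag{4}$$

A round may be declared inactive, with $c_t=m_t=0$, by any rule that depends only on its index and the earlier outcomes.

**Lemma 6 (Optimal labels).** *For every outcome distribution, some labeling strategy that minimizes $\mathbb ES$ says low whenever the true conditional odds are at most $u$, and high whenever they are at least $v$. The minimum is at most $w_0/\eta$.*

*Proof.* At a given history, let $J(w)$ be the least expected remaining charge from stake $w\in[0,1]$. Put $J(w)=J(1)$ for $w>1$. We show by backward induction that $J$ is concave and nondecreasing, with $0\le J(w)\le w/\eta$. These properties place all its slopes in $[0,1/\eta]$.

They hold at the end and are preserved by inactive rounds. In an active round, let $q$ be the true probability and $J_0,J_1$ the next value functions. Label $r$ has value

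$$\Phi_r(w)=\mathbb E_{X\sim\mathrm{Ber}(q)}\big[w\,c(r,X)+J_X\big(w(1+\eta m(r,X))\big)\big].$$

Each $\Phi_r$ is nonnegative, concave, and nondecreasing. So is their minimum $J$, including its constant extension past 1. Since $c+m\le0$ for the low label, $J(w)\le\Phi_{\rm low}(w)\le w/\eta$. This completes the induction.

Finally,

$$\Phi_{\rm high}(w)-\Phi_{\rm low}(w)=(1-q)(uw+\Delta)-qw,$$

where $\Delta$ is an increment of $J_0$ over an interval of length $\eta(v-u)w$. Thus $uw\le uw+\Delta\le vw$. The difference is nonnegative if $o(q)\le u$ and nonpositive if $o(q)\ge v$. □

This score shows that Corollary 5 is sharp. Take $u=o(\alpha)$ and $v=o(\beta)$ with $1<\rho=v/u<2$, and make $w_0$ so small that the cap is never reached. Under the misreport $\beta$, the means of $c_t$ and $m_t$ are $\alpha$ and $-\alpha(2-\rho)$. Summing a geometric series gives $\mathbb ES/(w_0/\eta)\to1/(2-\rho)$.

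Once the mean of $m_t$ reaches zero, the stake survives.

**Lemma 7 (Persistence).** *Suppose the active rounds are fixed in advance, and their stake changes are i.i.d. with nonnegative mean and $|m_t|\le B$. If $w_0=1$ and $\eta\le1/(2B\sqrt T)$, then $\mathbb Ew_t\ge e^{-3}$ for all $t\le T$.*

Appendix A contains the short proof.

**Theorem 8 (Construction).** *On every scale there is a complete measure that rounds faithfully and has $H_T=O(\sqrt T)$. Its error is $\Omega(T)$ on $(x,\mathbf 1-x)$, and on every constant misreport of $\alpha\in\{0,1\}$. For interior $\alpha$, it has $e_T(\alpha,\pi)=\Omega(T)$ whenever $\Lambda(\alpha,\pi)\ge1$.*

*Proof.* For each gap $0<p<p'<1$, call a report high if it is at least $p'$. Take the stake score with

$$u=o(p),\quad v=o(p'),\quad w_0=1,\quad\eta=\frac1{2\max\{1,v-u\}\sqrt T},$$

active in odd rounds. Also take the mirrored construction for this gap, active in even rounds. For the first gap $(0,g)$, use

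$$E=\sum_{t=1}^T\Big[\mathbf 1\{p_t=0,\ x_t=1\}+o(g)\,\mathbf 1\{p_t>0,\ x_1=\dots=x_t=0\}\Big].$$

Use the mirrored construction for the last gap. Let $M_T$ be the sum of these scores, divided by a constant depending on $G$ so that $M_T\le T$.

*Incentives.* Each summand sees only which side of its gap a report lies on. Minimize each summand separately. Whenever the true probability is not strictly inside the gap, its own side is an optimal choice. For stake scores this is Lemma 6. For $E$, each report affects only its own term. Reporting 0 costs $q$ in expectation, and a positive report costs between 0 and $(1-q)o(g)$. So the same conclusion holds.

In each round, every gap has exactly one active summand, and at most one gap contains $q$ strictly inside it. All the optimal choices are therefore realized by a single report, which is a rounding of $q$. Hence $M$ rounds faithfully.

*Completeness.* Every summand vanishes on $(x,x)$. Under a truthful $G$-tree, each stake score has mean $O(\sqrt T)$ by Lemma 6. The first term of $E$ vanishes almost surely. Since $(1-q)o(g)\le q$ for $q\ge g$, the mean of its second term in round $t$ is at most the probability that the first 1 occurs in round $t$. Thus $\mathbb EE\le1$.

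*Detection.* The two end scores charge at least $T$ on $(x,\mathbf 1-x)$. They charge linearly for constant misreports of $\alpha\in\{0,1\}$. For interior $\alpha$, they also charge linearly if $\pi$ gives mass to 0 or 1. In the remaining case, some interior gap has $\lambda\ge1$. By mirroring, assume it lies above $\alpha$. In its active rounds,

$$\mathbb Em_t=(1-\alpha)f(v-u)-\alpha=\alpha(\lambda-1)\ge0.$$

The charge $c_t$ is independent of $w_{t-1}$ and has mean at least $(1-\alpha)fu>0$. Lemma 7 gives $\mathbb ES=\Omega(T)$. □

**Corollary 9 (The threshold).** *A perfectly truthful, complete, and sound measure exists on $G$ if and only if $\rho(G)\ge2$. When one exists, it can be chosen to round faithfully.*

*Proof.* Corollary 5 gives necessity. Suppose $\rho(G)\ge2$. For a constant misreport of an interior $\alpha$, the first gap in the direction of the report has $f=1$, $\rho_{\rm in}=1$, and $\rho_{\rm out}\ge2$. Theorem 8 applies. □

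The odds ratio between $k/m$ and $(k+1)/m$ is $1+m/(k(m-1-k))$. For $m\ge3$, its minimum is $1+m/\lfloor(m-1)^2/4\rfloor$. This equals 2 at $m=6$ and is smaller for $m\ge7$. Nonuniform scales can be arbitrarily large, since all their interior odds can be powers of two.

Theorems 4 and 8 also settle occasional misreporting. Consider a forecaster who reports an interior neighbor $\beta$ of an interior $\alpha$ with probability $f$, and is otherwise honest. A truthful, complete measure can charge it linearly if and only if $f\ge1/(\rho(\alpha,\beta)-1)$.

## 7 THE OPTIMAL TRUTHFUL RISK

For a gap $\alpha<\beta<1$, define the *shadow probability* $\gamma$ by

$$o(\gamma)=o(\beta)-o(\alpha).$$

When $\alpha>0$, it equals $\alpha$ exactly at odds ratio 2. The next lemma finds a hidden stake inside every truthful measure.

**Lemma 10 (Hidden stake).** *Let $M$ be perfectly truthful, and let $0<\alpha<\beta<1$ be a gap with $\rho(\alpha,\beta)\ge2$. There are nonnegative functions $Y_t,L_t$ of the first $t$ outcomes such that:*

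1. *$L_t$ is nondecreasing, $Y_0+L_0=H_T$, and $L_T=M_T(x,\beta\mathbf 1)$;*
2. *$Y_t+L_t$ is a supermartingale under i.i.d. $\mathrm{Ber}(\beta)$ outcomes;*
3. *$Y_t$ is a supermartingale under i.i.d. $\mathrm{Ber}(\gamma)$ outcomes.*

*Proof.* Let $s$ be the state after $t$ reports of $\beta$. Define

$$U_t=\max_RK(s,R),\qquad L_t=\min_RK(s,R),\qquad Y_t=U_t-L_t.$$

The initial and terminal values are immediate. Let $h_x$ and $l_x$ be the increments of $U$ and $L$ when the next outcome is $x$. Take $\sigma$ from Lemma 3, and write $\rho=\rho(\alpha,\beta)$.

For every $R$, Lemma 3 gives

$$K(s(\beta,0),R)\ge K(s(0,0),R)+o(\alpha)\sigma,\qquad K(s(\beta,1),R)\ge K(s(1,1),R).$$

Each $K(s(x,x),R)$ is the value at $s$ of a tree with root $x$, so it is at least $L_t$. Hence $l_0\ge o(\alpha)\sigma$ and $l_1\ge0$. This proves item 1.

Next choose $R_x$ to maximize $K(s(\beta,x),\cdot)$. Join $R_0,R_1$ at a root $\beta$, and separately at a root $\alpha$. Both trees have value at most $U_t$. Using (3) for the second tree, we obtain

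$$h_0+o(\beta)h_1\le0,\qquad h_0+o(\alpha)h_1\le(o(\beta)-o(\alpha))\sigma\le(\rho-1)l_0.$$

The first inequality is item 2. Average the two, with weight $1/(\rho-1)\le1$ on the second. This gives $h_0+o(\gamma)h_1\le l_0$. Therefore $(h_0-l_0)+o(\gamma)(h_1-l_1)\le0$, which is item 3. □

Error can only be paid out of $Y$, and $Y$ can only grow by betting against the shadow coin. When that coin is the true one, no bet is favorable. Otherwise the best growth rate is the binary relative entropy $\mathrm{KL}(\alpha\|\gamma)$, in natural logarithms. Let $r(G)$ be the minimum of $\mathrm{KL}(\alpha\|\gamma)$ over all gaps $\alpha<\beta<1$ of $G$ and of its mirror image.

**Theorem 11 (Three regimes).** *Consider measures on $G$ that are perfectly truthful and sound.*

1. *If $\rho(G)<2$, each has $H_T=\Omega(T)$.*
2. *If $\rho(G)=2$, each has $H_T=\Omega(\sqrt T)$, and a complete one has $H_T=O(\sqrt T)$.*
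3. *If $\rho(G)>2$, each has $H_T\ge e^{-(r(G)+o(1))T}$. For every $0<r<r(G)$, a complete one has $H_T=O(e^{-rT})$.*

Item 1 follows from Corollary 5 and is matched by the total squared loss. Theorem 8 gives the upper bound in item 2. Appendices A and B prove the remaining bounds.

## 8 SCALES WITHOUT CERTAINTY

The proof of Theorem 4 compares against a forecaster who knows the future. If the scale omits 0 or 1, the best-informed forecaster reports its extreme points $g_-<g_+$. For $g_-<\alpha<g_+$, define

$$\kappa(\alpha)=\frac{(\alpha-g_-)(g_+-\alpha)}{(g_+-g_-)\,\alpha(1-\alpha)}.$$

This equals 1 when the extremes are 0 and 1.

**Theorem 12 (All finite scales).** *Let $G\subset[0,1]$ be finite with at least two points. A perfectly truthful, product-complete, and product-sound measure exists on $G$ if and only if*

$$\rho(\alpha,\beta)\ge1+\kappa(\alpha)$$

*for every non-extreme $\alpha\in G$ and each neighbor $\beta$ of $\alpha$.*

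Appendix C gives the proof. The condition is automatic when $\beta=g_+$, because then $\alpha(\rho-1)=(g_+-\alpha)/(1-g_+)\ge\alpha\kappa(\alpha)$. By mirroring, it is automatic when $\beta=g_-$. Every three-point scale therefore admits a measure, and the four-point obstruction is as small as possible. On the other hand, every interval of positive length contains an obstructed four-point scale. The continuum impossibility thus holds even if all probabilities lie between 49% and 51%.

## 9 DISCUSSION

The conflict between truthfulness, completeness, and soundness depends on the resolution of the forecasts. It appears as soon as two interior probabilities have odds within a factor less than two, provided certainty is also allowed. At coarser resolution, the slack in the incentive constraints is enough to finance a linear penalty.

Two questions remain. The lower bounds in items 2 and 3 of Theorem 11 concern the worst truthful $G$-tree. We do not know the optimal rates if truthful error is measured only on i.i.d. outcomes. With three or more outcomes, adjacent points are replaced by a geometry of neighboring beliefs in the simplex, and the analogue of the doubling condition is open.

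## A GROWTH OF THE STAKE

Let $Z_t=\sum_{i\le t}\log(1+\eta m_i)$. Induction on (4) gives

$$\log w_t=\min\Big\{\log w_0+Z_t,\ \min_{1\le k\le t}(Z_t-Z_k)\Big\}.\tag{5}$$

**Proof of Lemma 7.** Put $N_t=\sum_{i\le t}(m_i-\mathbb Em_i)$. For $|y|\le1/2$, we have $\log(1+y)\ge y-y^2$. Since $\mathbb Em_i\ge0$, Equation (5) yields

$$\log w_t\ge-2\eta\max_{k\le T}|N_k|-\eta^2B^2T.$$

Doob's $L^2$ inequality gives $\mathbb E\max_k|N_k|\le2B\sqrt T$. Thus $\mathbb E\log w_t\ge-9/4$, and Jensen's inequality finishes the proof. □

**The upper bound in Theorem 11(3).** Fix a gap $\alpha<\beta<1$. Call reports of at least $\beta$ high, and let every round be active. Take $v=o(\beta)$ and $u=o(\alpha)$. If $\alpha=0$, take a small $u>0$ instead and redefine $\gamma$ by $o(\gamma)=v-u$. In both cases $\gamma>\alpha$, and we can ensure that $D=\mathrm{KL}(\alpha\|\gamma)>r$. Set

$$\eta=1-\alpha/\gamma,\qquad w_0=e^{-rT}.$$

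By Lemma 6, the stake score is perfectly truthful with truthful risk $O(e^{-rT})$.

Suppose the outcomes are i.i.d. $\mathrm{Ber}(\alpha)$ and all reports are high. The factor $1+\eta m_t$ equals $(1-\alpha)/(1-\gamma)$ on a zero and $\alpha/\gamma$ on a one. Hence $Z_t/t\to D$ almost surely, and $\inf_jZ_j$ is almost surely finite. Choose $b>0$ with $\Pr(\inf_jZ_j\ge-b)\ge3/4$.

By time reversal, the inner minimum in (5) has the law of $\min_{0\le j<t}Z_j$. Fix $\theta\in(r/D,1)$. For large $T$ and every $t\ge\theta T$, we also have $\Pr(Z_t\ge rT)\ge3/4$. Therefore $\Pr(w_t\ge e^{-b})\ge1/2$ for these $t$. Each charge is independent of the preceding stake and has mean $(1-\alpha)u>0$. It follows that $\mathbb ES=\Omega(T)$.

Sum these scores over the gaps, and add the mirrored constructions. Add also $\sum_t\mathbf 1\{p_t=1-x_t\}$, which vanishes almost surely under truthful reporting. This term handles the misreports 0 and 1 and the pair $(x,\mathbf 1-x)$. Every summand vanishes on $(x,x)$. Dividing by a constant gives the required measure. □

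## B LOWER BOUNDS ON THE TRUTHFUL RISK

We use the inequality of Ville (1939): a nonnegative supermartingale starting at $y$ ever exceeds $b$ with probability at most $y/b$. Take a gap as in Lemma 10, and write $H=H_T$ and $\varepsilon=\min\{\alpha,1-\beta\}$. Each outcome has probability at least $\varepsilon$ under both $\mathrm{Ber}(\alpha)$ and $\mathrm{Ber}(\beta)$. Unless stated otherwise, the outcomes are i.i.d. $\mathrm{Ber}(\alpha)$.

**The critical case.** Suppose $\rho(\alpha,\beta)=2$. Then $\gamma=\alpha$, so $Y$ is a supermartingale. Let $a_t$ be the conditional mean of $L_t-L_{t-1}$ given the past. Under $\mathrm{Ber}(\beta)$, this increment has conditional mean at least $\varepsilon a_t$. By item 2 of Lemma 10, at least one outcome gives

$$Y_t-Y_{t-1}\le-\varepsilon a_t.$$

Fix $b>0$ and let $\varphi(y)=b^2-(b-y)_+^2$. This function is concave and nondecreasing, with $0\le\varphi(y)\le2by$ for $y\ge0$. For $y,y'\in[0,b]$, its value at $y'$ lies exactly $(y'-y)^2$ below its tangent at $y$. Consequently,

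$$\mathbb E[\varphi(Y_t)\mid X_{<t}]\le\varphi(Y_{t-1})-\varepsilon^3a_t^2\,\mathbf 1\{Y_{t-1}\le b\}.$$

Summation gives $\mathbb E\sum_ta_t^2\mathbf 1\{Y_{t-1}\le b\}\le2bH/\varepsilon^3$.

The probability that $Y$ ever exceeds $b$ is at most $H/b$, and the error is always at most $T$. By Cauchy–Schwarz,

$$e_T(\alpha,\beta)\le L_0+\mathbb E\sum_ta_t\mathbf 1\{Y_{t-1}\le b\}+\frac{TH}b\le H+\sqrt{\frac{2bTH}{\varepsilon^3}}+\frac{TH}b.$$

If $H=0$, the right side vanishes. Otherwise take $b=(TH)^{1/3}$ to get

$$e_T(\alpha,\beta)\le H+\Big(1+\sqrt{2/\varepsilon^3}\Big)(TH)^{2/3}.$$

Soundness forces $H=\Omega(\sqrt T)$. □

**The exponential case.** Suppose $\rho(\alpha,\beta)>2$, and let $D=\mathrm{KL}(\alpha\|\gamma)$. Item 2 of Lemma 10 and nonnegativity give $L_t-L_{t-1}\le Y_{t-1}/\varepsilon$.

Let $\Gamma_t$ be the likelihood ratio of $\mathrm{Ber}(\alpha)$ to $\mathrm{Ber}(\gamma)$ on the first $t$ outcomes. By item 3, $Y_t/\Gamma_t$ is a supermartingale under $\mathrm{Ber}(\alpha)$. With probability at least $1-1/T$, it never exceeds $TH$, and then

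$$M_T(X,\beta\mathbf 1)\le H+\frac{T^2H}{\varepsilon}\max_{t\le T}\Gamma_t.$$

The strong law gives $T^{-1}\log\max_{t\le T}\Gamma_t\to D$ almost surely. Suppose $H_T\le e^{-rT}$ for some $r>D$ and infinitely many $T$. Along these horizons, the error tends to zero in probability. Since it is at most $T$, its mean is $o(T)$. This contradicts soundness.

For the first gap $(0,\beta)$, we have $\gamma=\beta$. The all-zero sequence alone gives

$$H_T\ge(1-\beta)^Te_T(0,\beta)=\Omega(T)\,e^{-\mathrm{KL}(0\|\beta)T}.$$

Applying these bounds to every gap $\alpha<\beta<1$ of $G$ and of its mirror image proves $H_T\ge e^{-(r(G)+o(1))T}$. □

## C PROOF FOR ARBITRARY FINITE SCALES

**Necessity.** Suppose $\rho=\rho(\alpha,\beta)<1+\kappa(\alpha)$. By mirroring, assume $\alpha<\beta$. Both points lie in $(0,1)$. Equation (1) and Lemma 3 do not require $0,1\in G$.

Draw $Q_t\in\{g_-,g_+\}$ independently with mean $\alpha$, and then draw $X_t\sim\mathrm{Ber}(Q_t)$. Define $V_t$ as in Theorem 4, with the first $t$ reports equal to $\beta$. Define $C_t$ using the later reports $Q_{t+1},\dots,Q_T$. Conditional on these values, the continuation is truthful. We again have $C_0\ge0$ and $V_T=C_T=e_T(\alpha,\beta)$.

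Condition on the first $t$ rounds. By (3), the next increment of $V$ is at most $\alpha(\rho-1)\sigma$. The increment of $C$ replaces the report $Q_{t+1}$ by $\beta$. If $Q_{t+1}=g_+$, this has nonnegative expected cost by (1). If $Q_{t+1}=g_-$, first replace it by $\alpha$, which also has nonnegative expected cost. By (2), the further move to $\beta$ costs

$$(1-g_-)d_0(R)-g_-d_1(R)\ge\frac{\alpha-g_-}{1-\alpha}\,\sigma.$$

This case has probability $(g_+-\alpha)/(g_+-g_-)$. The increment of $C$ is therefore at least $\alpha\kappa(\alpha)\sigma$. Summing gives

$$e_T(\alpha,\beta)-e_T(\alpha,\alpha)\le\frac{\rho-1}{\kappa(\alpha)}\,e_T(\alpha,\beta).$$

The coefficient is below 1, so product completeness contradicts product soundness.

**Sufficiency.** For each gap $\alpha<\beta$, we build a truthful score with values in $[0,O(T)]$ and truthful risk $o(T)$. On $\mathrm{Ber}(\alpha)$ outcomes, it charges $\Omega(T)$ to every constant report of at least $\beta$. Summing these scores and their mirrored versions, and normalizing, proves the theorem.

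Call reports of at least $\beta$ high. Set $a=\alpha$ if $\alpha>g_-$, and choose any $a\in(\alpha,\beta)$ otherwise. Let $u=o(a)$ and $v=o(\beta)$, taking a sufficiently large finite $v$ if $\beta=1$. Replace the table in Section 6 by

$$c(\mathrm{low},x)=\frac{(g_+-a)(x-g_-)}{(1-a)(g_+-g_-)},\qquad c(\mathrm{high},x)=\frac{(a-g_-)(g_+-x)}{(1-a)(g_+-g_-)},$$

$$m(\mathrm{low},x)=-c(\mathrm{low},x)-\mu,\qquad m(\mathrm{high},x)=m(\mathrm{low},x)+(v-u)(1-x).$$

Here $\mu=(1-\alpha)(v-u)-\mathbb E_\alpha c(\mathrm{low},X)$, so that $m(\mathrm{high},X)$ has mean zero under $\mathrm{Ber}(\alpha)$. If $\alpha>g_-$, then $\mu=\alpha(v/u-1-\kappa(\alpha))\ge0$ by hypothesis. If $\alpha=g_-$, then $\mu=(1-\alpha)(v-u)>0$.

Choose $B\ge1$ with $|m|\le B$. Use (4) with $w_0=1$ and $\eta=T^{-3/4}/(2B)$. Let $D_t=\sum_{i\le t}(x_i-\alpha)$. Let $\tau$ be the first time that $|D_t|>T^{2/3}$, or $T$ if there is none. Rounds after $\tau$ are inactive.

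*Truthfulness.* The proof of Lemma 6 uses four facts, all of which still hold:

- Both labels have nonnegative expected charge for every possible true probability, here $q\in[g_-,g_+]$.
- The factors $1+\eta m$ are nonnegative.
- The low label has $c+m\le0$.
- Switching from low to high changes $(c,m)$ by $(u,v-u)$ on a zero and by $(-1,0)$ on a one.

Hence $S$ is perfectly truthful on $G$, with truthful mean at most $1/\eta=O(T^{3/4})$.

*Soundness.* Take $\mathrm{Ber}(\alpha)$ outcomes and high reports. The mean charge is a positive constant. Lemma 7 applies to the stake process without stopping, and Kolmogorov's inequality gives $\Pr(\tau<T)=O(T^{-1/3})$. Thus $\mathbb E[w_{t-1}\mathbf 1\{t\le\tau\}]\ge e^{-3}-o(1)$ uniformly in $t$. It follows that $\mathbb ES=\Omega(T)$.

*Nonnegativity.* Individual charges can now be negative, so we bound $S$ from below on every path. Put $k=u/(v-u)$. The function $c-km$ is the same for both labels on a zero, and is smaller for the high label on a one. For the high label it has positive mean under $\mathrm{Ber}(\alpha)$. Hence $c-km\ge\zeta(x-\alpha)$ for a constant $\zeta$ and both labels. Therefore

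$$S\ge k\sum_{t\le\tau}w_{t-1}m_t+\zeta\sum_{t\le\tau}w_{t-1}(x_t-\alpha).$$

The first sum is at least $-1/\eta$, because $w_t-w_{t-1}\le\eta w_{t-1}m_t$. Summation by parts turns the second sum into

$$w_{\tau-1}D_\tau-\sum_{1\le t<\tau}(w_t-w_{t-1})D_t.$$

Its absolute value is at most $(T^{2/3}+1)(1+\eta BT)=O(T^{11/12})$. Adding a constant of order $T^{11/12}$ makes $S$ nonnegative. This preserves its incentives, its sublinear truthful risk, and its upper bound $O(T)$. □
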